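# On the Cost of Multiple Gossip Steps in Decentralized Optimization over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A node with a fixed communication budget can send a few long messages or many short ones. Hashemi et al. argued for many short ones and left directed, time-varying networks to future work. We prove that on such networks short messages can be polynomially more expensive, for every algorithm.

Suppose that $n$ clients average $M$-bit vectors to high accuracy, using $B$-bit broadcasts whose senders do not know who hears them. On a network that is strongly connected in every round and floods in two rounds, the optimal round complexity is $\tilde\Theta\big(\frac MB(1+\frac{\sqrt n}B)\big)$. On a sparser network it is $\tilde\Theta\big(\frac MB(1+\frac nB)\big)$ for large $M$, so averaging with logarithmic messages takes nearly as long as publishing all $n$ vectors.

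The lower bounds allow nonlinear coding, interaction, shared randomness and unlimited memory. The overhead multiplies $M$, so neither high dimension nor a long run amortizes it.

## 1 Introduction

A group of $n$ clients, communicating over a network, wishes to solve

$$\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big],\tag{1}$$

where only client $i$ knows $f_i$. Suppose that every node may transmit $\Gamma$ bits per iteration. It can spend them in $Q$ gossip steps of $B=\Gamma/Q$ bits each. How should $Q$ be chosen?

Hashemi, Acharya, Das, Vikalo, Sanghavi and Dhillon [1] posed this question. They reported that their method, on static undirected networks, reaches a given accuracy with fewer bits when $Q$ is large. They named directed and time-varying networks as a next step.

To answer the question independently of any particular method, we need to know how the *minimum* number of bits depends on the message length. Counting the information that must leave a node gives a bound in terms of total bits alone, and cannot distinguish one value of $Q$ from another.

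We identify a second cost. A broadcast may reach several nodes, and an accurate sum must count it exactly once. Resolving duplicates takes control information for each message, however short the message is. One might hope that coding over a long horizon avoids this expense. We show that it does not.

### 1.1 Contribution

Let $M=d\log_2(1/\epsilon)$ be the length of one vector at the target accuracy.

1. We prove a lower bound for all protocols on a family of networks with random links (Theorem 1). Below the bound, the probability of success is exponentially small.

2. We determine the dependence on message length, up to a factor $O(\log^2 n)$, on two networks (Theorem 2). The number of bits per node is $\tilde\Theta(M(1+s/B))$, with $s=\sqrt n$ on the first and $s=n$ on the second. Once $B<s$, the number of iterations under a fixed budget grows **linearly in $Q$** (Corollary 1). This already holds for quadratics with condition number one.

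3. For protocols that never output a wrong answer, we obtain an overhead close to $n$ on networks of constant depth whose rounds are strongly connected with high probability (Theorem 3).

The lower bounds are the main contribution. Of the two matching protocols, one is elementary and the other adapts a known coding scheme.

## 2 Significance and Related Work

### 2.1 Consensus with Compressed Communication

Consider first a static undirected network with spectral gap $\delta$ and a compressor of quality $\omega$. Choco-gossip [2] converges linearly, and Ascent-gossip [3] improves its dependence on $\delta$. Methods of push-sum type handle time-varying directed networks, with [7] or without [6] compression, but they require senders to know their out-degrees. Our model, in which senders lack this knowledge, is studied in [8, 9].

The closest lower bound is due to Kuhn and Oshman [10]. They show that exact counting takes $\Omega(n/B)$ rounds on static directed networks of diameter two, and the difficulty there is also duplicate reception. That cost is paid once, because nodes can learn a static graph and then pipeline further sums along a tree.

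For dissemination in dynamic networks, Haeupler and Karger [11] give coded protocols whose running time scales as $1/B^2$ because of packet headers. These are upper bounds. The lower bound of Dutta et al. [12] applies to protocols that forward tokens without coding.

### 2.2 Distributed Optimization with Compressed Communication

Lower bounds for compressed methods often fix an unfavorable compressor [4], or restrict attention to zero-respecting algorithms with random sparsification [5]. The bounds of [13, 14] apply to unrestricted protocols, but count total bits and do not involve the message length.

To our knowledge, ours is the first lower bound for unrestricted averaging protocols in which short messages raise the cost *per coordinate* by a power of $n$.

| Source | Network | Rounds | Applies to |
|---|---|---|---|
| [2] | static, undirected | $O(\omega^{-1}\delta^{-2}\log\frac1\epsilon)$ | one method |
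| [3] | static, undirected | $\tilde O(\omega^{-1}\delta^{-1/2}\log\frac1\epsilon)$ | one method |
| [10] | static, directed | $\Omega(n/B)$ for one count | all protocols |
| **Theorem 2(a)** | time-varying, always strongly connected | $\tilde\Theta(M/B+\sqrt n\,M/B^2)$ | all protocols |
| **Theorem 2(b)** | time-varying, sparse | $\tilde\Theta(M/B+nM/B^2)$, large $M$ | all protocols |

*Table 1: Round complexity of aggregation with limited messages.*

Our proof draws on several established ideas. The product structure of transcripts and the division of information among coordinates are standard in communication complexity [15]. Lemma 1 is a sequential coupling in the manner of Marton [16]. Lemma 2 is an inequality of reverse hypercontractive type [17], and such inequalities are used to prove converses in [18]. The protocol for the sparse network adapts the delayed-feedback scheme of Maddah-Ali and Tse [19]; see also [20] for erasure channels.

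## 3 Preliminaries and Background

The network has $n\ge2$ clients, which hold data, and some relays, which do not.

**Assumption 1 (Broadcast Network).** *In round $t$, every node chooses one $B$-bit message, which is delivered along its out-edges in a directed graph $G_t$. The graphs are independent of the inputs and of the protocol's coins. Receivers see the identities of the senders. A sender is not told which nodes, or how many, hear it.*

**Assumption 2 (Unrestricted Protocols).** *A node's messages and output are arbitrary measurable functions of its identity, its input, shared random coins, and everything it has received. All nodes know the distribution of the graphs.*

Acknowledgments are allowed, but they must travel in ordinary messages.

**Assumption 3 (Objectives).** *Client $i$ holds $f_i(\mathbf x)=\frac12\|\mathbf x-\mathbf v_i\|^2$, where $\mathbf v_i\in[0,1]^d$.*

The minimizer of (1) is then the mean $\bar{\mathbf v}$. These objectives are smooth and strongly convex, and hence satisfy the Polyak-Łojasiewicz condition assumed in [1]. Our lower bounds therefore apply to both function classes.

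A protocol *succeeds* if every client outputs an $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\bar{\mathbf v}\|\le\epsilon\sqrt d$. Let $T^*$ be the least number of rounds in which some protocol succeeds with probability at least $1/2$ on every input.

**Definition (Relay Network).** *The network $\mathcal N(n,k,r,p)$ has $n$ clients and $k$ relays. In each round, each relay hears each client with probability $p$, independently over all pairs and rounds. In each round, $r$ relays specified by a fixed schedule are heard by everyone. There are no other links.*

We use two instances.

- **The connected network $\mathcal C_n$.** Take $k=r=\lceil\sqrt n\rceil$ and $p=3\ln n/k$. Condition each round on the event that every client is heard by some relay and no relay hears more than $2np$ clients. Every $G_t$ is strongly connected, and any message can be flooded in two rounds.
- **The sparse network $\mathcal S_n$.** Take $k=n$, $r=1$ and $p=1/n$, with the relays scheduled cyclically.

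## 4 Decentralized Averaging with Short Messages

We first describe a direct protocol for $\mathcal C_n$. Assume that $\epsilon\le n^{-2}$ and $2\lceil\log_2n\rceil\le B\le M$.

Each client rounds its coordinates to multiples of $2^{-b}$, where $b=\lceil\log_2(1/\epsilon)\rceil$. It packs them into one integer, using $b+\lceil\log_2 n\rceil+1$ bits per coordinate so that no field overflows when $n$ such integers are added. It splits this integer into $N=O(M/B)$ digits of $\lfloor B/2\rfloor$ bits.

A sum of $n$ digits fits in one message, and the $N$ digit sums determine $\bar{\mathbf v}$ to the required accuracy.

> **Algorithm 1: Report and Sum**
>
> For each of the $N$ digit positions:
> 1. Every client broadcasts its digit.
> 2. Every relay broadcasts the list of clients it heard, over as many rounds as needed.
> 3. Each client is assigned to the lowest-numbered relay that heard it.
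> 4. Every relay broadcasts the sum of its assigned digits, and all nodes add these sums.

Step 2 takes $O(1+\sqrt n\log^2n/B)$ rounds. Algorithm 1 therefore always succeeds on $\mathcal C_n$ within

$$O\Big(\frac MB\Big(1+\frac{\sqrt n\log^2n}{B}\Big)\Big)\tag{2}$$

rounds. With short messages, almost all of this time is spent on reports.

## 5 Convergence Analysis

Define

$$K:=d\log_2\frac1{5n\epsilon},\qquad c:=8\ln\frac{k2^B}{p}.$$

Our main result bounds the accuracy that any protocol can reach in $T$ rounds.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $0<p\le1/2$, and that the inputs are independent and uniform on $[0,1]^d$. If a $T$-round protocol succeeds on $\mathcal N(n,k,r,p)$ with probability $\rho>0$, then*

$$\Big(1+\frac cn\Big)\log_2\frac1\rho\;\ge\;K-\Big(5p+\frac{cr}{n}\Big)BT.\tag{3}$$

The bound is tight, up to logarithmic factors, on both of our networks.

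**Theorem 2.** *Let $n$ exceed an absolute constant, let $\epsilon\le n^{-2}$, and let $2\lceil\log_2n\rceil\le B\le M$. Then*

$$\Omega\Big(\frac MB\Big(1+\frac sB\Big)\Big)\;\le\;T^*\;\le\;O\Big(\frac MB\Big(1+\frac sB\Big)\log^2n\Big),\tag{4}$$

*with absolute constants, in the following cases:*

*(a) on $\mathcal C_n$, with $s=\sqrt n$;*

*(b) on $\mathcal S_n$, with $s=n$, where the upper bound requires $M$ to be sufficiently large in terms of $n$ and $B$.*

### 5.1 Discussion

Substituting $B=\Gamma/Q$ in (4) and dividing by $Q$ answers the budget question on these networks.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that each iteration consists of $Q$ rounds of $\Gamma/Q$ bits. Up to a factor $O(\log^2n)$, the optimal number of iterations is*

$$\frac{d\log_2(1/\epsilon)}{\Gamma}\Big(1+\frac{Qs}{\Gamma}\Big).$$

Splitting the budget thus never gains more than a logarithmic factor here. Beyond $Q=\Gamma/s$, it slows the best possible algorithm in proportion to $Q$.

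**1. Comparison with DeLi-CoCo.** The theoretical argument for large $Q$ in [1] rests on its Lemma 3, which asserts a contraction factor $1-\delta^2\sqrt\omega/82$ per gossip step. That assertion fails for general contractive compressors.

Take two nodes with $\delta=1$, opposite nonzero inputs and zero auxiliary variables. Let the compressor return its argument with probability $\omega$, and zero otherwise. With probability $(1-\omega)^{2Q}\ge(1-2\omega)^Q$, the state does not change in $Q$ steps. This exceeds the asserted factor when $\omega<164^{-2}$. The example does not concern the experiments in [1].

**2. What causes the overhead.** On $\mathcal C_n$, removing either of two features restores the rate $O(M/B)$ for large $M$. If the graph is frozen, Step 2 of Algorithm 1 is needed only once. If clients know their out-degrees, they can divide their digits by them modulo a prime, and relays can add everything they hear. Theorem 2(a) thus measures the value of the out-degree knowledge assumed by push-sum methods.

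**3. Range of the result.** The overhead appears when messages are shorter than $s$ bits. Theorem 1 needs $\epsilon<1/(5n)$, so it constrains linear convergence rates and says nothing about coarse estimates.

**4. Implications for federated learning.** A relay network models mobile clients whose transmissions are picked up by access points. On $\mathcal S_n$ with $B=\Theta(\log n)$, the lower bound is within $O(\log n)$ of $nM/B$. This is the time the public channel would need to carry every client's vector, so aggregation at the access points saves almost nothing.

**5. Results for zero-error protocols.** A protocol is *zero-error* if it satisfies two conditions. Clients may abstain, but never output an inaccurate estimate, for any coins and any graphs of positive probability. For every input, with probability at least $1/2$ no client abstains.

Let $n=\lambda^L$ for integers $\lambda\ge2$ and $L\ge1$. The *funnel* has layers $U_0,\dots,U_L$ with $|U_l|=\lambda^{L-l}$, where $U_0$ consists of the clients. In each round, each link from $U_{l-1}$ to $U_l$ is present independently with probability $p_l=\min\{1,3\ln n/|U_l|\}$. The single node in $U_L$, called the root, is heard by everyone. A union bound shows that each round is strongly connected with probability at least $1-2n^{-2}$.

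**Theorem 3.** *Let $\beta:=B+\log_2(en)$. Every $T$-round zero-error protocol on the funnel satisfies*

$$T\;\ge\;\frac{n^{1-1/L}}{(15\beta)^{L+1}}\;d\log_2\frac1{10n\epsilon}.$$

For polylogarithmic $B$ and a large constant $L$, the exponent of $n$ is arbitrarily close to that of flooding all $n$ vectors one after another.

### 5.2 Proof Outline

*Muting one client.* We compare the real network with one in which the receptions of client $i$ are concentrated in a random fraction $2p$ of the rounds. Each relay, taken alone, hears the client about as often as before. Together, however, the relays miss nearly all of its messages, so success is exponentially unlikely.

*Comparing the two networks.* The probability of a public transcript is a product with one factor per relay. We show that muting lowers the logarithm of each factor by at most about $c$ times the information that the transcript carries on that relay's links from client $i$. The transcript has $rBT$ bits to divide among $n$ clients. For an average client, the real network is therefore too close to the muted one for the protocol to succeed.

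## 6 Conclusion

On time-varying directed networks, the number of bits needed for decentralized optimization depends on how those bits are divided into messages. We determined this dependence on two networks, where many short gossip steps are polynomially worse than a few long ones.

For bounded-error protocols on networks that are strongly connected in every round, our largest overhead is about $\sqrt n$. We do not know whether this is the worst case, or whether the nearly linear overhead of Theorems 2(b) and 3 also occurs there.

## A. Proofs

We write $D(\cdot\|\cdot)$ for relative entropy in nats, and $\mathrm{kl}(q\|p)$ for its value on Bernoulli laws. Binary vectors are identified with sets. The second derivative of $u\mapsto\mathrm{kl}(u\|p)$ is at least $1/u$, so

$$\mathrm{kl}(q\|p)\ge\frac{(q-p)^2}{2\max\{p,q\}}.\tag{5}$$

Fix $0<p\le1/2$ and $0<\eta\le1/4$. On $\{0,1\}^m$, let $\nu$ be the product Bernoulli$(p)$ law, and let $Z$ have independent Bernoulli$(2p)$ coordinates. For $z\in\{0,1\}^m$, let $\nu_z$ be the product law whose coordinate $t$ has mean $1/2$ if $z_t=1$ and mean $\eta$ if $z_t=0$.

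### A.1. Proof of the Lower Bound

The first lemma shows that a random set whose law is close to $\nu$ can be drawn almost entirely inside $Z$.

**Lemma 1.** *For every law $\mu$ on $\{0,1\}^m$ there are laws $\mu_z$ with $\mathbb E_Z\,\mu_Z=\mu$ such that*

$$\mathbb E_Z\,D(\mu_Z\|\nu_Z)\le8\ln(1/\eta)\,D(\mu\|\nu)+2\eta m,\tag{6}$$

$$\mathbb E_Z\,\mathbb E_{S\sim\mu_Z}|S\setminus Z|\le8\,D(\mu\|\nu).\tag{7}$$

*Proof.* For $q\in[0,1]$, define

$$\big(a_1(q),a_0(q)\big)=\begin{cases}\big(\frac q{2p},\,0\big),&q\le2p,\\[2pt]\big(1,\,\frac{q-2p}{1-2p}\big),&q>2p.\end{cases}$$

In both cases $2p\,a_1(q)+(1-2p)\,a_0(q)=q$.

Given $z$, draw $S_1,\dots,S_m$ in order. Let $q_t=\mu(S_t=1\mid S_{<t})$, and set $S_t=1$ with probability $a_{z_t}(q_t)$. This defines $\mu_z$. When $z=Z$ is random, $Z_t$ is independent of $S_{<t}$, so $\Pr(S_t=1\mid S_{<t})=q_t$. Hence $S$ has law $\mu$.

By the chain rule,

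$$D(\mu\|\nu)=\sum_t\mathbb E\,\mathrm{kl}(q_t\|p),\qquad \mathbb E_Z\,D(\mu_Z\|\nu_Z)=\sum_t\mathbb E\,\psi(q_t),$$

where

$$\psi(q)=2p\,\mathrm{kl}\big(a_1(q)\,\|\,\tfrac12\big)+(1-2p)\,\mathrm{kl}\big(a_0(q)\,\|\,\eta\big).$$

We use the elementary bounds $\mathrm{kl}(a\|\frac12)\le(2a-1)^2$ and $\mathrm{kl}(a\|\eta)\le a\ln(1/\eta)+2\eta$.

If $q\le2p$, then (5) gives

$$\psi(q)\le\frac{2(q-p)^2}{p}+2\eta\le8\,\mathrm{kl}(q\|p)+2\eta.$$

If $q>2p$, then (5) gives $q\le8\,\mathrm{kl}(q\|p)$, and so

$$\psi(q)\le2p\ln2+(q-2p)\ln(1/\eta)+2\eta\le8\ln(1/\eta)\,\mathrm{kl}(q\|p)+2\eta.$$

Since $\ln(1/\eta)\ge1$, summing over $t$ proves (6). Finally,

$$\Pr(S_t=1,Z_t=0\mid S_{<t})=\max\{q_t-2p,0\}\le8\,\mathrm{kl}(q_t\|p),$$

which proves (7). ∎

The next lemma turns this coupling into a comparison of probabilities.

**Lemma 2.** *Let $F:\{0,1\}^m\to[0,\infty)$ have $g:=\mathbb E_\nu F>0$, and let $\mu=F\nu/g$. Then*

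$$\mathbb E_Z\ln\mathbb E_{\nu_Z}F\;\ge\;\ln g-8\ln(1/\eta)\,D(\mu\|\nu)-2\eta m.$$

*Proof.* Take the laws $\mu_z$ from Lemma 1. Jensen's inequality gives

$$\ln\mathbb E_{\nu_z}F\ge\mathbb E_{\mu_z}\ln F-D(\mu_z\|\nu_z).$$

Average over $z=Z$. The first term on the right becomes $\mathbb E_\mu\ln F=\ln g+D(\mu\|\nu)\ge\ln g$. The second is bounded by (6). ∎

We also need the fact that a client must be heard often for the protocol to succeed.

**Lemma 3.** *Fix the coins, the graphs $G_1,\dots,G_T$, and all inputs except $\mathbf v_i$. Suppose that client $i$ is heard by another node in at most $h$ rounds. If $\mathbf v_i$ is uniform, then the probability of success is at most $2^{Bh-K}$.*

*Proof.* The views of all other nodes are determined by the messages that client $i$ sends in those rounds. The output of a fixed client $i'\ne i$ therefore takes at most $2^{Bh}$ values. Each value is accurate only if $\mathbf v_i$ lies in a particular ball of radius $n\epsilon\sqrt d$. Such a ball has volume at most $(\sqrt{2\pi e}\,n\epsilon)^d\le2^{-K}$. ∎

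#### A.1.1 Proof of Theorem 1

Fix coins for which the success probability is at least $\rho$. It suffices to prove (3) for the resulting deterministic protocol, whose success probability we again call $\rho$. Set $m=T$ and $\eta=p2^{-B}/k$, so that $c=8\ln(1/\eta)$.

**Step 1: Product structure.** Let $\Pi\in\{0,1\}^{rBT}$ consist of the messages of the scheduled relays. A client's messages and output are determined by its input and $\Pi$. Success is therefore an event $W$ depending only on $(\mathbf v,\Pi)$, where $\mathbf v=(\mathbf v_1,\dots,\mathbf v_n)$.

Fix $\mathbf v$ and a string $\pi$. Compute the message that each client would send in each round if the earlier public messages were those of $\pi$. Let $S_{ij}\in\{0,1\}^T$ record when relay $j$ hears client $i$.

Feed relay $j$ the string $\pi$ and those computed client messages that its links deliver. Let $E_j$ be the event that it then reproduces its own part of $\pi$. This event depends only on $(S_{1j},\dots,S_{nj})$.

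By induction on the rounds, $\Pi=\pi$ if and only if all the events $E_j$ occur. Thus

$$P(\pi\mid\mathbf v)=\prod_{j=1}^kg_j,\qquad g_j:=\Pr(E_j).$$

Suppose that this probability is positive. Let $F_{ij}(u)=\Pr(E_j\mid S_{ij}=u)$. Then $\mu_{ij}=F_{ij}\nu/g_j$ is the law of $S_{ij}$ given $E_j$.

The joint law of $(S_{1j},\dots,S_{nj})$ given $E_j$ has relative entropy $\ln(1/g_j)$ with respect to $\nu^{\otimes n}$. Relative entropy with respect to a product law is superadditive, so

$$\sum_{i=1}^nD(\mu_{ij}\|\nu)\le\ln(1/g_j).\tag{8}$$

**Step 2: Muting an average client changes little.** Let $R_{i,z}$ be the law of the execution when $S_{i1},\dots,S_{ik}$ are drawn independently from $\nu_z$, with everything else unchanged. The links of different relays remain independent, so

$$R_{i,z}(\pi\mid\mathbf v)=\prod_{j=1}^k\mathbb E_{\nu_z}F_{ij}.$$

Apply Lemma 2 to each factor, sum over $j$, average over $i$, and use (8). For every $(\mathbf v,\pi)$ with $P(\pi\mid\mathbf v)>0$, we obtain

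$$\frac1n\sum_{i=1}^n\mathbb E_Z\ln\frac{R_{i,Z}(\pi\mid\mathbf v)}{P(\pi\mid\mathbf v)}\;\ge\;-\frac cn\ln\frac1{P(\pi\mid\mathbf v)}-2k\eta T.\tag{9}$$

**Step 3: The muted network rarely succeeds.** Under $R_{i,z}$, client $i$ is heard in each round outside $z$ with probability at most $k\eta$, independently over rounds. Lemma 3 gives

$$R_{i,z}(W)\le2^{B|z|-K}(1+k\eta2^B)^T\le2^{B|z|-K}e^{pT}.$$

Since $\mathbb E|Z|=2pT$,

$$\mathbb E_Z\ln R_{i,Z}(W)\le(2pBT-K)\ln2+pT.\tag{10}$$

**Step 4: Combining the estimates.** Let $\tilde{\mathbb E}$ denote expectation over $(\mathbf v,\Pi)$ in the real network, conditioned on $W$. Jensen's inequality gives

$$\tilde{\mathbb E}\ln\frac{R_{i,z}(\Pi\mid\mathbf v)}{P(\Pi\mid\mathbf v)}\le\ln\frac{R_{i,z}(W)}\rho,\qquad\tilde{\mathbb E}\ln\frac1{P(\Pi\mid\mathbf v)}\le\ln\frac{2^{rBT}}\rho.$$

Apply $\tilde{\mathbb E}$ to (9), and use these two bounds together with (10):

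$$\ln\frac1\rho+(2pBT-K)\ln2+pT\;\ge\;-\frac cn\Big(rBT\ln2+\ln\frac1\rho\Big)-2k\eta T.$$

We have $2k\eta\le p$ and $2/\ln2\le3B$. Dividing by $\ln2$ and rearranging proves (3). ∎

### A.2. Proof of Theorem 2

For large $n$ and $\epsilon\le n^{-2}$, we have $K\ge M/3$ and $K\ge4$. Lemma 3 with $h=T$ gives $BT^*\ge K-1$ on either network, so $T^*=\Omega(M/B)$.

On both networks $c=\Theta(B)$, because $B\ge2\log_2n$. If $c>n$, then $B=\Omega(n)$, and the lower bound in (4) follows from $T^*=\Omega(M/B)$. For the lower bounds we may therefore assume $c\le n$.

#### A.2.1 The Connected Network

The upper bound is (2).

For the lower bound, take a protocol that succeeds on $\mathcal C_n$ with probability at least $1/2$. Extend it arbitrarily to views that cannot occur there, and run it on the unconditioned network $\mathcal N(n,k,k,p)$.

By union and Chernoff bounds, a round violates the conditions defining $\mathcal C_n$ with probability at most

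$$n(1-p)^k+ke^{-np/3}\le2n^{-2}.$$

The extended protocol therefore succeeds with probability

$$\rho\ge\tfrac12(1-2n^{-2})^T\ge2^{-1-4T/n^2}.$$

Theorem 1, together with $c\le n$ and $8/n^2\le p$, gives

$$\Big(6p+\frac{ck}n\Big)BT\ge K-2.$$

The factor in parentheses is $O(B/\sqrt n)$. Hence $T=\Omega(\sqrt n\,M/B^2)$. ∎

#### A.2.2 The Sparse Network

Theorem 1 with $r=1$, $p=1/n$ and $\rho\ge1/2$ gives $(5+c)BT\ge n(K-2)$. Hence $T=\Omega(nM/B^2)$.

For the upper bound, fix $n$ and $B$. Encode the inputs as in Section 4, pad so that $n$ divides $N$, and let $N\to\infty$. Assign $N/n$ digit positions to each relay. Once every relay has its digits from every client, the relays publish all digit sums in $N$ rounds. It remains to deliver the digits. All clients run the following scheme in parallel.

A *packet of order $h$* is a string of one digit's length that is wanted by a specified set of $h$ relays. A client starts with $N_1=N$ packets of order one.

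**Phase $h<n$.** The client repeats each packet wanted by a set $A$ until some relay outside $A$ hears it. Shared coins select one such relay uniformly as its *keeper*.

For each set $A'$ of $h+1$ relays, we now have $h+1$ piles. Pile $j\in A'$ contains the packets wanted by $A'\setminus\{j\}$ and kept by $j$. Pad the piles with zero packets to equal size, and form tuples $(y_0,\dots,y_h)$ with one packet from each pile. Replace each tuple by the $h$ packets

$$y_0\oplus y_1,\ \dots,\ y_0\oplus y_h,$$

and declare them wanted by all of $A'$. Every relay in $A'$ knows one entry of the tuple, so it can recover the whole tuple from these packets.

**Phase $n$.** The client repeats each packet until every relay has heard it.

By downward induction on $h$, every relay recovers all the packets it wants, including its original digits.

**Number of data rounds.** By symmetry and the law of large numbers, the piles in each phase have equal sizes up to $o(N)$. The number $N_h$ of packets of order $h$ thus satisfies $N_{h+1}=\frac h{h+1}N_h+o(N)$, which gives $N_h=N/h+o(N)$.

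In phase $h<n$, a packet needs

$$\frac1{1-(1-1/n)^{n-h}}\le\frac{2n}{n-h}$$

transmissions in expectation. In phase $n$ it needs $O(n\log n)$. With probability tending to one, the number of data rounds is therefore at most

$$\sum_{h<n}\frac Nh\cdot\frac{2n}{n-h}+O(N\log n)=O(N\log n).$$

**Cost of feedback.** Divide each phase into passes. In a pass, each client sends every pending packet once. Then each relay publishes which clients it heard in each of these rounds, so that all nodes know the piles and the pending packets.

With probability tending to one, there are $O(\log N)$ passes, and every count in a pass is within $O(\sqrt N\log N)$ of its mean, with constants depending on $n$. Synchronizing the clients and rounding the report lengths thus cost $o(N)$ rounds.

A relay hears at most one client per data round on average, so it reports $O(\log n)$ bits per data round. It can publish $B$ bits every $n$ rounds. The total number of rounds is

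$$O\Big(N\log n\Big(1+\frac{n\log n}B\Big)\Big)$$

with probability tending to one. Stopping the protocol at this time proves the upper bound in (4). ∎

### A.3. Proof of Theorem 3

Let $\mathcal P\subset[0,1]^d$ be a maximal set with pairwise distances greater than $2n\epsilon\sqrt d$. The volume estimate in Lemma 3 gives $|\mathcal P|\ge(10n\epsilon)^{-d}$.

Fix coins so that, for uniform $\mathbf v\in\mathcal P^n$, no client abstains with probability at least $1/2$. Call $\mathbf v$ *good* if, given $\mathbf v$, this probability is at least $1/4$. At least a quarter of the inputs are good. We will give each good input a short description.

Fix a good $\mathbf v$. Some root transcript $\pi\in\{0,1\}^{BT}$ has probability at least $2^{-BT-2}$ and makes no client abstain. Consider the modified execution in which all nodes hear $\pi$ in place of the root's messages. The real transcript is $\pi$ exactly when the root sends $\pi$ in this modified execution, to which all probabilities below refer.

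A *certificate at level $l$* prescribes the messages at a set of positions $J\subseteq U_l\times[T]$, and must have the following property. For some fixed states of the links above layer $l$, of positive probability, every array of layer-$l$ messages that agrees with the prescription makes the root send $\pi$.

Define $C_l=(15\beta)^{L-l}\lambda\beta T$.

**Lemma 4.** *For every $l$, some certificate at level $l$ holds with probability at least $2^{-C_l}$. For $l<L$, it can be chosen with at most $14C_{l+1}$ positions.*

*Proof.* At level $L$, prescribe $\pi$ itself, noting that $C_L\ge BT+2$.

Suppose that we have such a certificate at level $l\ge1$. Let $Y$ be the array of messages of layer $l-1$. Call $Y$ *favorable* if, given $Y$, the certificate holds with probability at least $2^{-C_l-1}$. Then $Y$ is favorable with probability at least $2^{-C_l-1}$.

Fix a favorable $Y$. For $j\in U_l$, let $S_j\subseteq U_{l-1}\times[T]$ be the set of positions that node $j$ hears. The certificate holds exactly when each $S_j$ satisfies a condition of its own. Let $g_j$ be the probability of that condition, so that $\prod_jg_j\ge2^{-C_l-1}$.

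Suppose first that $p_l\le1/2$. Apply Lemma 1 to the law of each $S_j$ given its condition, using the *same* $Z$ for all $j$. All the conditions hold almost surely, and (7) gives

$$\mathbb E\Big|\bigcup_jS_j\Big|\le2p_l|U_{l-1}|T+8\sum_j\ln\frac1{g_j}\le6\lambda T\ln n+8(C_l+1)\ln2\le14C_l.$$

Choose an outcome whose union has at most $14C_l$ positions. If $p_l>1/2$, any outcome of positive probability satisfying the conditions will do, since there are fewer than $2p_l|U_{l-1}|T$ positions in all.

With these links fixed, layer $l$ sees only the restriction of $Y$ to the union. That restriction is therefore a certificate at level $l-1$.

For $q\ge T$, the number of prescriptions with at most $q$ positions is at most

$$2^{Bq}\sum_{u\le q}\binom{nT}u\le2^{Bq}n^q(1+1/n)^{nT}\le2^{\beta q}.\tag{11}$$

Every favorable $Y$ satisfies a certificate with at most $14C_l$ positions. One of these certificates thus holds with probability at least $2^{-C_l-1-14\beta C_l}\ge2^{-C_{l-1}}$. ∎

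The messages of layer $0$ are determined by $\mathbf v$ and $\pi$, so they satisfy the level-$0$ certificate of Lemma 4. Describe $\mathbf v$ by $\pi$ and this certificate.

Suppose that two good inputs $\mathbf v$ and $\mathbf v'$ have the same description, and that $\mathbf v_i\ne\mathbf v'_i$. Form $\mathbf v''$ from $\mathbf v$ by replacing only $\mathbf v_i$ with $\mathbf v_i'$. The certificate constrains each client separately, so $\mathbf v''$ also satisfies it. On some graphs of positive probability, $\mathbf v$ and $\mathbf v''$ therefore both produce the transcript $\pi$.

A client other than $i$ then outputs the same estimate on both inputs. Their means are more than $2\epsilon\sqrt d$ apart, which contradicts zero error.

The descriptions are therefore distinct. By (11),

$$nd\log_2\frac1{10n\epsilon}\le2+BT+14\beta C_1\le C_0\le(15\beta)^{L+1}\lambda T.$$

Substituting $\lambda=n^{1/L}$ completes the proof. ∎

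## References

1. A. Hashemi, A. Acharya, R. Das, H. Vikalo, S. Sanghavi, I. Dhillon. On the benefits of multiple gossip steps in communication-constrained decentralized optimization. arXiv:2011.10643.
2. A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
3. S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334.
4. S. Yang, W. Yang, W. Jiang, L. Zhang. Distributed online convex optimization with efficient communication: improved algorithm and lower bounds. arXiv:2601.04907.
5. A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
6. A. Nedić, A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Automatic Control*, 2015.
7. Y. Chen, A. Hashemi, H. Vikalo. Decentralized optimization on time-varying directed graphs under communication constraints. *ICASSP*, 2021.
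8. L. Liang, Y. Song, K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.
9. B. Charron-Bost, P. Lambein-Monette. Randomization and quantization for average consensus. arXiv:1804.10919.
10. F. Kuhn, R. Oshman. The complexity of data aggregation in directed networks. *DISC*, 2011.
11. B. Haeupler, D. Karger. Faster information dissemination in dynamic networks via network coding. *PODC*, 2011.
12. C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, E. Viola. On the complexity of information spreading in dynamic networks. *SODA*, 2013.
13. J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
14. D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
15. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Computer and System Sciences*, 2004.
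16. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Information Theory*, 1986.
17. E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 2013.
18. J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning*, 2019.
19. M. A. Maddah-Ali, D. Tse. Completely stale transmitter channel state information is still very useful. *IEEE Trans. Information Theory*, 2012.
20. C.-C. Wang. On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback. *IEEE Trans. Information Theory*, 2012.
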